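# Identifying Almost All Labeled Graphs via Crude Weisfeiler–Leman Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Weisfeiler–Leman variants defined by generalized quantifiers on dense random labeled graphs. For the variant that can only detect presence and strict majority, we prove an all-or-nothing law on both directed and undirected graphs. If some set of labels has probability exactly $1/2$, then with high probability all $n$ nodes receive distinct colours after $\log^* n+O(1)$ rounds, which is optimal up to an additive constant. Otherwise, with high probability no two equally labeled nodes are ever separated. On directed graphs, we extend the positive result to arbitrary quantifiers: a single change of truth value near the typical neighbour count suffices. We also determine the best possible constant in the meaning of "near".

## 1 Introduction

The Weisfeiler–Leman algorithm (WL) identifies almost all graphs in a constant number of rounds, as shown by Babai, Erdős and Selkow [1]. Recent work obtains unique node identifiers from just the *set* of the degrees of the neighbours [11]. Both results start from exact degrees. If counting is dropped altogether, the algorithm learns nothing on a dense random graph, because every node sees every label in its neighbourhood.

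Jaakkola et al. [8] introduced a family of algorithms between these extremes. Their $\mathcal Q$-WL inspects neighbourhoods through a set $\mathcal Q$ of generalized quantifiers, and the frequencies of the resulting colours form a row of a tabular dataset. They relate its separating power to a modal logic and a game. In this paper, we ask how crude the quantifiers can be if that row is still to determine a *typical* labeled graph. We find that majority is enough, and that on directed graphs so is any quantifier that changes value close enough to the typical count.

The closest results on quantifiers concern much richer logics. Hella, Kolaitis and Luosto [7] define a linear order on almost all graphs in fixed-point logic with the parity quantifier. Haber et al. [6] interpret a segment of arithmetic in random graphs using first-order logic with equicardinality. In the other direction, Keisler and Lotfallah [9] eliminate proportional quantifiers almost everywhere, provided that critical proportions are avoided. Our results concern the critical case. They use no variables or parameters, cover arbitrary quantifiers, and determine the number of rounds.

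**Our contributions are the following:**

1. An all-or-nothing law for Majority WL on directed and undirected random graphs (Theorem 3). In particular, it identifies almost all labeled graphs at depth $\log^* n+O(1)$, and almost none at a depth smaller by a constant (Proposition 2).
2. A criterion under which an arbitrary quantifier separates all nodes of a random directed graph in $\log^* n+O(1)$ rounds (Theorem 5).
3. Proofs that the constant in the criterion is best possible and that its assumption on the labels cannot be dropped (Proposition 6).

## 2 Preliminaries

### 2.1 Quantifiers and Weisfeiler–Leman

Fix a finite set $\Phi$ of proposition symbols. A **Kripke model**, or labeled graph, is a finite directed graph on a set $V$, with loops allowed, whose nodes are labeled by subsets of $\Phi$. The out-neighbourhood of $v$ is $N(v)$.

A **generalized quantifier** $Q$ is a class of pairs $(D,P)$ with $P\subseteq D$ that is closed under isomorphism. We describe it by the function $q$ with $q(|D|,|P|)=1$ if $(D,P)\in Q$, and $q(|D|,|P|)=0$ otherwise. It is **monotone** if every $q(d,\cdot)$ is non-decreasing. The **test** of a set $T\subseteq V$ is the function
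$$f_T(R):=q(|R|,|R\cap T|)\qquad(R\subseteq V).$$

At round $0$ of **$\mathcal Q$-WL** [8, Section 4], the colour of a node is its label. A set is **$t$-definable** if it is a union of colour classes of round $t$. Two nodes share a colour at round $t+1$ if and only if they do so at round $t$ and their neighbourhoods agree on $f_T$ for every $Q\in\mathcal Q$ and every $t$-definable $T$. A node $v$ is $t$-definable if $\{v\}$ is, and the colouring is **discrete** if all nodes are.

**Majority WL** is the case $\mathcal Q=\{\exists,\mathrm{Maj}\}$, where $\exists$ says $P\neq\varnothing$ and $\mathrm{Maj}$ says $|P|>|D|/2$. As in the formal definition of [8], majority is tested on all unions of colours, and not only on single colours.

Colours in different models are compared by running the algorithm on the disjoint union. A model is **identified at depth $t$** if every model with the same number of nodes of each round-$t$ colour is isomorphic to it. If $\exists\in\mathcal Q$ and the colouring is discrete at round $t$, then the model is identified at depth $t+1$, since each new colour lists the old colours of the neighbours.

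### 2.2 Random Models

Fix $p\in(0,1)$ and a distribution $\mu$ on the labels, discarding labels of probability zero. The model $\mathfrak M_n$ has $n$ nodes with independent $\mu$-distributed labels, and each ordered pair is independently an edge with probability $p$. The model $\mathfrak G_n$ is its undirected, loopless counterpart. For $p=1/2$ and uniform $\mu$, these are uniformly random labeled graphs. An event holds **a.a.s.** if its probability tends to $1$.

Throughout, $n$ is large, constants may depend on $p$, $\mu$ and $\mathcal Q$, and
$$\Lambda:=\sqrt n\,\ln\ln n.$$
We write $\log^* n$ for the number of applications of $\log_2$ needed to bring $n$ down to at most $1$.

We use the Chernoff and Hoeffding bounds, as well as the de Moivre–Laplace theorem [3]: for $\rho$ bounded away from $0$ and $1$, and $i=\rho m+o(m^{2/3})$,
$$\Pr(\mathrm{Bin}(m,\rho)=i)=\Theta(m^{-1/2})\exp\Big(-\frac{(i-\rho m)^2}{2\rho(1-\rho)m}\Big).\tag{1}$$

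As in [1], nodes will eventually be told apart by their **traces** $N(v)\cap S$ on a set $S$ of nodes that are already distinguished.

**Lemma 1.** *A.a.s. the following hold in $\mathfrak M_n$ and in $\mathfrak G_n$.*

1. *For every $S$ with $|S|\ge\ln^2n$, all but at most $\ln^2 n$ nodes outside $S$ have a trace that has size at least $p|S|/2$ and is shared with no other node outside $S$.*
2. *The neighbourhoods of any two nodes differ in more than $\sqrt n$ elements.*

*Proof.* Fix $S$ of size $s$. The traces of the nodes outside $S$ are independent. A given trace is too small, or two given traces coincide, with probability at most $e^{-cs}$ for a constant $c>0$. If there are more than $\ln^2n$ exceptions, then there are $x:=\lceil(\ln^2n)/6\rceil$ small traces or $x$ disjoint pairs of nodes with equal traces. The total probability of this is at most $\sum_{s\ge\ln^2n}2n^{s+2x}e^{-csx}=o(1)$. Claim 2 follows from the Chernoff bound. ∎

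The following counting argument gives the lower bound that our theorems match.

**Proposition 2.** *For finite $\mathcal Q$ there is a constant $c$ with the following property. At depths $t\le\frac12\log^*n-c$, there are at most $\log_2n$ colours, and a.a.s. neither $\mathfrak M_n$ nor $\mathfrak G_n$ is identified. If all members of $\mathcal Q$ are monotone, this holds for $t\le\log^*n-c$.*

*Proof.* Run the algorithm on the disjoint union of all $n$-node models. Let $r:=|\mathcal Q|\geq 1$, and let $K$ be the current number of colours. The next round has at most $K2^{r2^K}$ colours, so the quantity $y:=K+r+1$ grows to at most $2^{2^y}$.

For a monotone quantifier, the answers of a node form a Boolean threshold function of $K$ variables, and there are at most $2^{K^2+1}$ such functions [10]. The next round then has at most $2^{3rK^2}$ colours, so the quantity $y:=(3rK)^3$ grows to at most $2^y$.

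Iterating gives the bounds on the number of colours. Hence at most $(n+1)^{\log_2n}$ isomorphism classes are identified. Each has probability at most $n!\max(p,1-p)^{\binom n2}$, so their total probability is $o(1)$. ∎

## 3 Majority Weisfeiler–Leman

**Theorem 3.** *The following hold for Majority WL on both $\mathfrak M_n$ and $\mathfrak G_n$.*

1. *If $\mu(C)=1/2$ for some set $C$ of labels, then a.a.s. the colouring is discrete after $\log^*n+8$ rounds, and the model is identified one round later.*
2. *Otherwise, a.a.s. no two equally labeled nodes are ever separated.*

For instance, Case 1 covers uniform labels whenever $\Phi\ne\varnothing$. Two labels with probabilities $0.49$ and $0.51$ fall under Case 2.

*Proof.* A.a.s., for every node and every label set $C$, a fraction $\mu(C)+o(1)$ of the neighbours have a label in $C$. In Case 2, all nodes therefore agree on all tests of the first round, and the colouring is stable.

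For Case 1, let $X$ be the set of nodes with a label in $C$, and let $Y:=V\setminus X$. We condition on labels satisfying $\big||X|-|Y|\big|\le\Lambda$, which holds a.a.s. For $v\in Y$ and $S\subseteq Y$, put
$$\eta_v:=|N(v)\cap X|,\qquad b_v(S):=|N(v)\cap Y|-2|N(v)\cap S|.$$
The set $X\cup S$ has a strict majority in $N(v)$ exactly when $\eta_v>b_v(S)$. Its complement has one exactly when $\eta_v<b_v(S)$. Thus, if $S$ is $t$-definable, then
$$\mathrm{Tie}(S):=\{v\in Y\mid \eta_v=b_v(S)\}$$
is $(t+1)$-definable.

In both models, the variables $\eta_v$ are independent of each other and of the edges inside $Y$. By (1), each value of $\eta_v$ has probability at most $c_0/\sqrt n$ for a constant $c_0$. Each value of the form $pn/2+o(\sqrt{n\ln n})$ has probability $n^{-1/2-o(1)}$.

We also need the following fact. For a fixed $Y'\subseteq Y$, with probability at least $1-e^{-n}$,
$$\big||N(v)\cap Y'|-p|Y'|\big|\le\Lambda\quad\text{for all but at most }n/10\text{ nodes }v\in Y'.\tag{2}$$
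Indeed, if (2) fails, then some sum of the centred degrees with coefficients in $\{0,\pm1\}$ exceeds $n(\Lambda-1)/10$. There are at most $3^n$ such sums. By Hoeffding's inequality, each is this large with probability $e^{-\Omega(\Lambda^2)}$.

**Step 1: Producing many small sets.** Expose the edges inside $Y$. A.a.s. (2) holds for $Y'=Y$, and moreover
$$|\{v\in Y\mid b_v(S)=b_v(S')\}|\le n^{0.85}\tag{3}$$
for all $S,S'\subseteq Y$ of size at most $n^{0.6}$ with $|S\triangle S'|\ge n^{0.4}$. To see this, fix $S$ and $S'$. For $v\notin S\cup S'$, the equalities are independent events of probability $O(n^{-0.2})$. So (3) fails with probability $e^{-\Omega(n^{0.85})}$, and there are only $e^{O(n^{0.6}\ln n)}$ pairs.

Let $h:=\lfloor(\ln n)^{1/3}\rfloor$ and $K:=\lfloor n^{0.1}\rfloor$. We build disjoint **blocks** in stages, starting with none. A stage goes through all not yet used unions $S$ of at most $h$ blocks from earlier stages; the first stage uses $S=\varnothing$. For each $S$, we reveal $\mathrm{Tie}(S)$, and those of its nodes that are in no previous block form a new block. We stop as soon as there are $K$ blocks. The blocks of stage $t$ are $t$-definable.

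We claim that a.a.s. every block has size between $n^{0.4}$ and $4c_0\sqrt n$. Suppose that this holds so far, and consider the next set $S$. For the nodes outside the blocks, the variables $\eta_v$ are still independent. Each is conditioned to avoid the at most $K$ earlier values $b_v(S')$, an event of probability at least $1/2$. Such a node therefore joins the new block with probability at most $2c_0/\sqrt n$.

For the lower bound, note that $|S|=O(h\sqrt n)$ and that $S$ differs from every earlier $S'$ by at least one block. By (2) and (3), at least
$$|Y|-n/10-Kn^{0.85}-4c_0K\sqrt n\ge n/3$$
nodes outside the blocks have a value $b_v(S)=pn/2+O(h\sqrt n)$ that has not been excluded. Each of them joins with probability at least $n^{-1/2-o(1)}$. By the Chernoff bound, the new block violates the claim with probability at most $e^{-n^{0.4}}$, and the claim follows.

Until we stop, the number $k_t$ of blocks after stage $t$ satisfies $k_0=0$ and $k_{t+1}=\sum_{i\le h}\binom{k_t}i$. This equals $2^{k_t}$ while $k_t\le h$, and is at least $(k_t/h)^h$ afterwards. So $k_t\ge h$ within $\log^*n+1$ stages. The next four values would be at least $2^h$, $2^{h^2/2}$, $2^{h^3/4}$ and $2^{h^4/8}>n$. Hence we stop within $\log^*n+5$ stages.

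**Step 2: Equalizing the sizes.** There are $\Omega(n)$ unions of exactly ten blocks, with $O(\sqrt n)$ possible sizes. Thus $\Omega(\sqrt n)$ of them have the same size.

Let $r:=4\lceil\ln^2n\rceil$. The sunflower lemma [2] states that among more than $10!\,(r-1)^{10}$ distinct ten-element sets, there are $r$ whose pairwise intersections are all equal. We apply it to our sets of ten blocks and remove the common intersection. This gives disjoint definable sets $P_1,\dots,P_r\subseteq Y$ of exactly the same size $s$, where $n^{0.4}\le s\le40c_0\sqrt n$.

**Step 3: Separating the nodes.** Let $Y':=Y\setminus\bigcup_iP_i$ and $x:=\lceil n^{0.6}\rceil$. The **pattern** of $v\in Y'$ is the set $\{i\mid\eta_v>b_v(P_i)\}$. It is **balanced** if its size is between $r/4$ and $3r/4$.

We show that a.a.s., for *every* choice of disjoint sets $P_i\subseteq Y$ with sizes as in Step 2, at least $x$ nodes have a pattern that is unique in $Y'$. For this purpose we drop the conditioning of Step 1. There are $e^{O(\sqrt n\ln^3n)}$ choices, so it suffices to bound the failure probability for a fixed choice by $3e^{-x}$.

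Expose the edges inside $Y'$ and assume (2). The patterns are now independent, and the distribution of each is invariant under permutations of $\{1,\dots,r\}$. Two given nodes thus share a balanced pattern with probability at most $\binom r{r/4}^{-1}\le2^{-r/4}$. There are $x$ disjoint such pairs with probability at most $(n^22^{-r/4})^x\le e^{-x}$. If there are not, then fewer than $3x$ nodes share a balanced pattern with another node.

It remains to find $4x$ nodes with balanced patterns. Let $v$ satisfy the inequality in (2), and put $y_i:=|N(v)\cap P_i|$. By the central limit theorem, there is a constant $c_1>0$ such that each of the events $y_i\le ps-c_1\sqrt s$ and $y_i\ge ps+c_1\sqrt s$ has probability at least $1/3$. With probability $1-o(1)$, each occurs for at least $r/4$ indices, and $|\sum_iy_i-prs|\le\sqrt n$. The pattern is then balanced whenever
$$\big|\eta_v-(|N(v)\cap Y|-2ps)\big|<2c_1\sqrt s.$$
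This allows $\Omega(n^{0.2})$ values of $\eta_v$, all of the form $pn/2+O(\Lambda)$. Hence $v$ has a balanced pattern with probability at least $n^{-0.3-o(1)}$. There are at least $n/3$ such nodes $v$, so the Chernoff bound gives $4x$ nodes with balanced patterns, except with probability $e^{-x}$.

The nodes with unique patterns are definable one round after the sets $P_i$. Using $\exists$ and Lemma 1(1), all but $\ln^2n$ nodes are definable in the next round. By Lemma 1(2), all nodes are definable in the round after that. ∎

## 4 Generalizing to Arbitrary Quantifiers

The proof above relies on ties, which supply small definable sets. An arbitrary quantifier need not supply any, so we use a different mechanism.

Call $\theta\in(0,1)$ **repeated** if two distinct sets of labels have probability $\theta$. If one set has probability $1/2$, then $1/2$ is repeated, since we can take its complement. A **jump** of $Q$ at degree $d$ is an integer $0\le j<d$ with $q(d,j)\ne q(d,j+1)$. We measure the distance from $\theta d$ to the nearest jump by
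$$w(d):=\sqrt{(1-p)\,\theta(1-\theta)\,d\ln d},\qquad \kappa_\theta(Q):=\limsup_{d\to\infty}\ \min_{j\text{ a jump at }d}\frac{|j-\theta d|}{w(d)},$$
where $w(0):=0$ and the minimum of the empty set is $\infty$.

**Example 4.** We have $\kappa_\theta=0$ for each of the quantifiers "$|P|>\theta|D|$", "$|P|=\lfloor\theta|D|\rfloor$", "$|P|$ is even" and "$|P|$ is a perfect square". The quantifier
$$Q_{\theta,a}:=\{(D,P)\mid |P|>\theta|D|+a\,w(|D|)\}\qquad(a\ge0)$$
has $\kappa_\theta=a$. Each counting quantifier $\exists^{\ge k}$ has $\kappa_\theta=\infty$.

**Theorem 5.** *Suppose that $\theta$ is repeated and that $\kappa_\theta(Q)<1$ for some $Q\in\mathcal Q$. Then a.a.s. the $\mathcal Q$-WL colouring of $\mathfrak M_n$ is discrete after $\log^*n+O(1)$ rounds. If also $\exists\in\mathcal Q$, then $\mathfrak M_n$ is a.a.s. identified one round later.*

*Proof sketch.* The refinement treats the two label sets of probability $\theta$ almost identically. Exchanging their roles inside some of $k$ known classes therefore gives $2^k$ definable sets of size close to $\theta n$. One jump makes the tests of these sets affinely independent, which forces more than $2^k$ classes in the next round. This growth eventually produces definable nodes, and definability then spreads to the whole model. Appendix A gives the complete proof in four lemmas. ∎

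Nothing is assumed about $Q$ away from one jump per degree. The next result, proved in Appendix B, shows that both hypotheses are needed.

**Proposition 6.** *Let $\theta\in(0,1)$.*

1. *If $a>1$, then a.a.s. $\{Q_{\theta,a}\}$-WL stabilizes on $\mathfrak M_n$ after $O(1)$ rounds, with $O(1)$ colours.*
2. *If exactly one set of labels has probability $\theta$, then a.a.s. $\{\exists,Q_{\theta,0}\}$-WL stabilizes on $\mathfrak M_n$ after at most one round.*

For repeated $\theta$, the final number of colours of $\{Q_{\theta,a}\}$-WL thus drops from $n$ to $O(1)$ as $a$ passes $1$. Intuitively, about $n^{(1-a^2)/2}$ nodes sit exactly at the jump of a given test, and the refinement continues when this number is large.

## 5 Conclusion

Exact counting is not needed for identifying typical labeled graphs. Majority WL succeeds in $\log^*n+O(1)$ rounds, and no finite set of monotone quantifiers is faster by more than an additive constant. On directed graphs, the same upper bound holds for every quantifier with a jump in the window of Theorem 5.

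**Limitations.** **1. Models.** Theorem 5 uses the independence of the neighbourhoods, and we have not proved it for $\mathfrak G_n$. All results are asymptotic and assume constant $p$, so they make no prediction about the sparse benchmarks of [8].

**2. Quantifiers.** Proposition 6 shows that the constant $1$ cannot be increased. It does not classify all sets of quantifiers with $\kappa_\theta\ge1$. For non-monotone quantifiers, our bounds on the number of rounds differ by a factor of two.

## References

[1] L. Babai, P. Erdős and S. M. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 9(3), 1980.

[2] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume I, third edition. Wiley, 1968.

[4] J. von zur Gathen and J. R. Roche. Polynomials with two values. *Combinatorica*, 17(3), 1997.

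[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[6] S. Haber, T. Hershko, M. Mirabi and S. Shelah. First-order logic with equicardinality in random graphs. In *CSL*, 2025.

[7] L. Hella, Ph. G. Kolaitis and K. Luosto. Almost everywhere equivalence of logics in finite model theory. *Bulletin of Symbolic Logic*, 2(4), 1996.

[8] R. Jaakkola, T. Janhunen, A. Kuusisto, M. Ortiz, M. Selin and M. Šimkus. Graph learning via logic-based Weisfeiler-Leman variants and tabularization. arXiv:2508.10651, 2025.

[9] H. J. Keisler and W. B. Lotfallah. Almost everywhere elimination of probability quantifiers. *Journal of Symbolic Logic*, 74(4), 2009.

[10] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[11] J. Rybicki, O. Verbitsky and M. Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192, 2026.

## A Proof of Theorem 5

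We first fix notation. Let $\nu$ be the distribution of a set $R\subseteq V$ that contains each node independently with probability $p$. The neighbourhoods in $\mathfrak M_n$ are independent samples from $\nu$. Call $d$ **typical** if $|d-pn|\le n^{2/3}$. The size $|R|$ is typical with probability $1-e^{-\Omega(n^{1/3})}$.

Suppose that $|T|=\theta n+o(\sqrt{n\ln n})$, that $d$ is typical, and that $j=\theta d+xw(d)$ is an integer with $x=O(1)$. Then
$$\nu\big(|R\cap T|=j\ \big|\ |R|=d\big)=n^{-(1+x^2)/2+o(1)}.\tag{4}$$
Indeed, with $\rho:=d/n$, the left side equals
$$\frac{\Pr(\mathrm{Bin}(|T|,\rho)=j)\,\Pr(\mathrm{Bin}(n-|T|,\rho)=d-j)}{\Pr(\mathrm{Bin}(n,\rho)=d)}.$$
Since $(j-\rho|T|)^2=(x^2+o(1))\,p(1-p)\theta(1-\theta)\,n\ln n$, three applications of (1) give (4).

Choose $a$ with $\kappa_\theta(Q)<a<1$, and put $\varepsilon:=(1-a^2)/4$. For every large $d$, fix a jump $j_d$ with $|j_d-\theta d|\le aw(d)$. For $j=j_d+O(\sqrt n)$, the probability in (4) is at least $n^{-1+2\varepsilon-o(1)}$.

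Let $C\ne C'$ be label sets of probability $\theta$, and let $X$ and $X'$ be the corresponding sets of nodes. A.a.s. $\big||X|-\theta n\big|\le\Lambda$. Put $W:=X\triangle X'$ and $\lambda:=\mu(C\triangle C')>0$. The **discrepancy** of a set $B\subseteq W$ is
$$\operatorname{disc}(B):=|B\setminus X|-|B\cap X|=|X\triangle B|-|X|.$$

The tests of the algorithm depend on the very neighbourhoods to which they are applied. We control this dependence as follows. An **exploration** is a deterministic procedure that sees the labels and asks finitely many questions, each depending on the earlier answers. A question is a family $\mathcal E$ of subsets of $V$, and its answer is
$$W[\mathcal E]:=\{v\in W\mid N(v)\in\mathcal E\}.$$
The questions asked so far partition the power set of $V$ into **atoms**. The non-empty sets $W[\mathcal A]$, where $\mathcal A$ is an atom, are the **cells**.

**Lemma 7.** *For any given exploration, a.a.s. the following hold at all times.*

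1. *Every cell $B$ satisfies $|\operatorname{disc}(B)|\le\min(\Lambda,\sqrt{|B|}\ln n)$.*
2. *Every atom $\mathcal A$ with $\nu(\mathcal A)\le n^{-3}$ satisfies $|W[\mathcal A]|\le1$.*
3. *If $\mathcal E$ is asked when there are $K$ cells, then $|W[\mathcal E]|\ge\lambda n\,\nu(\mathcal E)/2-3K\ln^2n$.*

*Proof.* We simulate the answers using nested intervals, as in arithmetic coding [5]. Give each $v\in W$ an independent uniform point $U_v\in[0,1)$. Represent each atom $\mathcal A$ by an interval of length $\nu(\mathcal A)$, starting with $[0,1)$. When a question splits an atom, cut its interval accordingly, and answer for $v$ according to the interval containing $U_v$.

Given the labels, consider a run in which each $v$ ends in the atom $\mathcal A_v$. It has probability $\prod_{v\in W}\nu(\mathcal A_v)$ both in the model and in the simulation. It therefore suffices to prove the claims for the simulation.

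List $W$ in increasing order of $U_v$. Every cell is a segment of this list. Since $\mu(C\setminus C')=\mu(C'\setminus C)$, the contributions of the listed nodes to the discrepancy are independent uniform signs. By Kolmogorov's maximal inequality, a.a.s. all initial sums have absolute value at most $\Lambda/2$. By Hoeffding's inequality and a union bound, a.a.s. every segment of any length $m$ has a sum of absolute value at most $\sqrt m\ln n$. This proves Claim 1.

Claim 2 holds because a.a.s. no two points are within distance $n^{-3}$.

For Claim 3, apply the Chernoff bound to the intervals of length at least $(\ln^2n)/n$ with endpoints in $\frac1n\mathbb Z$. It follows that a.a.s. *every* interval $J$ contains at least $\lambda n|J|/2-\ln^2n$ points. The atoms without points merge into at most $K+1$ intervals, so their total length $L$ satisfies $\lambda nL/2\le(K+1)\ln^2n$. Inside the remaining atoms, $\mathcal E$ is represented by at most $K$ intervals of total length at least $\nu(\mathcal E)-L$. Applying the same bound to these intervals proves the claim. ∎

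The next lemma shows that a short list of answer vectors always misses a noticeable fraction of all neighbourhoods. Put $h:=\lceil4\ln n/\ln\ln n\rceil$.

**Lemma 8.** *Let $B_1,\dots,B_k$ be disjoint non-empty sets of nodes, and suppose that both $X$ and $V\setminus X$ have at least $h$ nodes outside them. Let $\mathcal I$ be a non-empty family of subsets of $\{1,\dots,k\}$, each of size at most $h$, such that*
$$T_I:=X\triangle\bigcup_{i\in I}B_i\quad\text{satisfies}\quad\big||T_I|-\theta n\big|\le\sqrt n(\ln\ln n)^3\quad\text{for all }I\in\mathcal I.$$
*Put $f(R):=(f_{T_I}(R))_{I\in\mathcal I}$. Then $\nu(f(R)\notin Z)\ge n^{-1+\varepsilon}$ for every set $Z$ of at most $|\mathcal I|$ vectors.*

*Proof.* The set $Z$ lies in an affine hyperplane of $\mathbb R^{\mathcal I}$. Hence there is a function
$$F(R)=c+\sum_{I\in\mathcal I}c_If_{T_I}(R),$$
with some $c_I\ne0$, that vanishes whenever $f(R)\in Z$. We bound $\nu(F\ne0)$ from below.

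Choose an inclusion-maximal $I$ with $c_I\ne0$, and let $m:=|I|$. If $m=0$, then $F=c+c_\varnothing f_X$. For $|R|=d$, this is non-zero at one of the two values $j_d$ and $j_d+1$ of $|R\cap X|$, so (4) finishes the proof.

Let $m\ge1$, and write $\Delta$ for the forward difference in the second argument of $q$. For each typical $d$, there is $s_d\in\{j_d,\dots,j_d+m-1\}$ with $\Delta^mq(d,s_d)\ne0$. This is the standard degree bound for two-valued polynomials (see [4]). If it failed, $q(d,\cdot)$ would agree on $j_d,\dots,j_d+2m-1$ with a polynomial of degree less than $m$. That polynomial takes some value at least $m$ times and is thus constant, which contradicts the jump.

For each $i\in I$, choose $u_i\in B_i$ and a partner $u_i'$ outside $B_1\cup\dots\cup B_k$. Choose the partners to be distinct and such that $u_i\in X\Leftrightarrow u_i'\in X$. Then $T_I$ contains exactly one of $u_i$ and $u_i'$. If $i\notin J$, then $T_J$ contains both or neither.

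Let $R'$ be a subset of the other $n-2m$ nodes, and put $d:=|R'|+m$. For $z\in\{0,1\}^I$, form $R_z$ by adding to $R'$ one node of each pair: the one in $T_I$ if $z_i=1$, and the other one if $z_i=0$. All these sets have size $d$. If $J\not\supseteq I$, then $f_{T_J}(R_z)$ is independent of some $z_i$. The maximality of $I$ therefore gives
$$\sum_z(-1)^{m-|z|}F(R_z)=c_I\,\Delta^mq(d,|R'\cap T_I|).$$
So some $R_z$ has $F(R_z)\ne0$ whenever $|R'\cap T_I|=s_d$.

By (4), applied to the $n-2m$ nodes, the latter event has probability at least $n^{-1+2\varepsilon-o(1)}$. Given $R'$, each $R_z$ has probability $(p(1-p))^m=n^{-o(1)}$. The product is at least $n^{-1+\varepsilon}$. ∎

**Lemma 9.** *A.a.s. at least $n^{\varepsilon/2}$ nodes are $(\log^*n+2)$-definable.*

*Proof.* We describe an exploration, which halts if an instruction cannot be carried out. We analyze it assuming $\big||X|-\theta n\big|\le\Lambda$, $|W|\ge\lambda n/2$ and the conclusions of Lemma 7. Initially, the only cell is the $0$-definable set $W$. Put $K^*:=\lceil\ln^8n\rceil$.

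Suppose that a stage begins with $K<K^*$ cells. Let $k:=\min(K-1,\lceil\log_2K^*\rceil)$, let $B_1,\dots,B_k$ be the $k$ smallest cells, and let $\mathcal I$ consist of all subsets of $\{1,\dots,k\}$. We ask the tests $f_{T_I}$ one at a time. This phase of the exploration ends as soon as there are at least $K^*$ cells. The cells after stage $t$ are $t$-definable.

The hypotheses of Lemma 8 hold in each stage. Indeed, $k=O(\ln\ln n)$, and Lemma 7(1) gives $\big||T_I|-\theta n\big|\le(k+1)\Lambda$. Moreover, a largest cell is unused. It has size $\Omega(n/K^*)$ and discrepancy at most $\Lambda$ in absolute value, so it contains at least $h$ nodes on each side of $X$.

Suppose that all tests of a stage have been asked and there are at most $2^k$ cells. The set $Z:=\{f(N(v))\mid v\in W\}$ then has at most $|\mathcal I|$ elements. In this case, let the exploration ask whether $f(R)\notin Z$ and halt. The answer is empty, whereas Lemmas 7(3) and 8 show that it has size $\Omega(n^\varepsilon)$. So this case does not occur.

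Consequently, each stage either ends the phase or takes the number of cells from $K$ to at least $2^{K-1}+1$. The phase ends within $\log^*n+1$ stages. A question at most doubles the number of cells, so there are then between $K^*$ and $2K^*$ of them.

For the last stage, let $B_1,\dots,B_k$ be the $k:=\lceil\ln^2n\rceil$ smallest cells. Each has size at most $2n/K^*$. By Lemma 7(1), their absolute discrepancies sum to at most $k\sqrt{2n/K^*}\ln n\le\sqrt n$. A largest cell is again unused. Thus Lemma 8 applies to the family $\mathcal I$ of all $h$-element subsets, and
$$|\mathcal I|\ge(k/h)^h\ge(\ln n)^h\ge n^4.$$

Let $Z$ consist of the values of $f$ that have $\nu$-probability greater than $n^{-3}$. Then $|Z|<n^3$. We first ask whether $f(R)\notin Z$. By Lemmas 7(3) and 8, the answer contains at least $n^{\varepsilon/2}$ nodes. We then ask all the tests $f_{T_I}$. By Lemma 7(2), each of these nodes now forms a cell by itself. The new cells are determined by the old cells and the values of $f$, so they are definable one round later than the old ones. ∎

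**Lemma 10.** *A.a.s. the following holds for all $t$. If at least $n^{\varepsilon/2}$ nodes are $t$-definable, then the colouring is discrete at round $t+\lceil1/\varepsilon\rceil+2$.*

*Proof.* Let $g_v:=j_{|N(v)|}-|N(v)\cap X|$. By (4) and the Chernoff bound, a.a.s. the following hold.

- For each integer $g$ with $|g|\le\sqrt n$, both $X$ and $V\setminus X$ contain at least $n^\varepsilon$ nodes with $g_v=g$.
- Every node has $|g_v|\le\sqrt n\ln n$ and has $\Omega(n)$ neighbours in each of $X$ and $V\setminus X$.

Assume these properties and those of Lemma 1. Let $S$ be the set of nodes definable at the current round, and put $S^-:=S\cap X$ and $S^+:=S\setminus X$. The next colour of $v$ determines the function
$$J\mapsto f_{(X\setminus S)\cup J}(N(v))\qquad(J\subseteq S).$$
This function is symmetric in the elements of $N(v)\cap S$ and ignores the other elements of $S$. If it is non-constant, it therefore determines the trace $N(v)\cap S$. It is non-constant whenever
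$$-|N(v)\cap S^-|\le g_v<|N(v)\cap S^+|,\tag{5}$$
because then the count can be placed on either side of the jump. Hence a node outside $S$ becomes definable if it satisfies (5) and its trace is unique among the nodes outside $S$.

Suppose that $|S|\ge n^{\varepsilon/2}$. Apply Lemma 1(1) to $S$ and to the larger of $S^-$ and $S^+$. In the next round, each of $X$ and $V\setminus X$ contains at least
$$\lfloor\min(p|S|/4,\sqrt n)\rfloor\, n^\varepsilon-2\ln^2n\ \ge\ n^{\varepsilon/2}\min(|S|,\sqrt n)$$
definable nodes. After $\lceil1/\varepsilon\rceil$ rounds, both $S^-$ and $S^+$ thus have size at least $n^{(1+\varepsilon)/2}$.

Now apply Lemma 1(1) to $S$, $S^-$ and $S^+$. Since $|g_v|\le\sqrt n\ln n$, all but $3\ln^2n$ nodes are definable in the next round. At that point every node satisfies (5), and all traces are distinct by Lemma 1(2). One more round makes the colouring discrete. ∎

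Lemmas 9 and 10 together prove Theorem 5.

## B Proof of Proposition 6

We keep the notation $\nu$ and the estimate (4) from Appendix A.

*Proof of Claim 1.* Put $\delta:=(a^2-1)/4$, $m_t:=n^{1/2-t\delta}$ and $\tau(d):=\theta d+aw(d)$. Fix a constant $t_0$ with $m_{t_0}<1$. A.a.s. the size of every $0$-definable set is within $\Lambda$ of its expectation.

Reveal the tests of the first $t_0$ rounds one at a time, now for all nodes. There are boundedly many of them. Given the answers so far, each neighbourhood has distribution $\nu$ conditioned on its atom. Let $n_{\mathcal A}$ be the number of nodes whose neighbourhood lies in $\mathcal A$. When $\mathcal A$ is split, each part $\mathcal A'$ satisfies
$$\mathbb E[n_{\mathcal A'}/\nu(\mathcal A')]=n_{\mathcal A}/\nu(\mathcal A).$$
By Markov's inequality, a.a.s. no split increases this ratio by more than a factor $\ln n$. Hence
$$|\{v\mid N(v)\in\mathcal E\}|\le n^{1+o(1)}\nu(\mathcal E)\quad\text{for every union }\mathcal E\text{ of atoms.}\tag{6}$$

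Let $T$ differ from a $0$-definable set in $o(\sqrt n)$ nodes. Then $f_T$ is constant outside an event of probability at most $n^{-a^2/2+o(1)}$. Moreover, for $1\le m\le\sqrt n$,
$$\nu\big(\big||R\cap T|-\tau(|R|)\big|\le m\big)\le m\,n^{-(1+a^2)/2+o(1)}.\tag{7}$$
If the corresponding label set has probability $\theta$, both statements follow by summing (4), with Hoeffding's inequality covering deviations beyond a large constant multiple of $w(d)$. For all other label sets, the exceptional probabilities are exponentially small.

We show by induction on $1\le t\le t_0$ that there is a set $D_t$ of at most $m_t$ nodes outside which round $t$ separates no new pair. For $t=1$, take the nodes that give the unlikely answer to some test. By (6), their number is at most $n^{1-a^2/2+o(1)}\le m_1$.

Suppose that the statement holds up to $t<t_0$. If $D_t$ is empty, then the colouring is stable, so assume $m_t\ge1$. Every $t$-definable set $T$ agrees outside $D_t$ with a $(t-1)$-definable set $T'$. By iterating, $T$ differs from a $0$-definable set in $o(\sqrt n)$ nodes.

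Let $D_{t+1}$ consist of the nodes $v$ with $f_T(N(v))\ne f_{T'}(N(v))$ for some such $T$. Any such disagreement implies the event in (7) with $m=m_t$. By (6),
$$|D_{t+1}|\le m_tn^{-2\delta+o(1)}\le m_{t+1}.$$
Two nodes outside $D_{t+1}$ with the same round-$t$ colour agree on all tests $f_{T'}$, and hence on all tests $f_T$. This completes the induction.

Since $D_{t_0}$ is empty, the colouring is stable after a bounded number of rounds. It therefore has a bounded number of colours. ∎

*Proof of Claim 2.* Let $C$ be the unique label set of probability $\theta$, and let $X$ be its set of nodes. A.a.s. the $Q_{\theta,0}$-test of $X$ is the only first-round test on which nodes can disagree. Given the labels, the nodes pass it independently with a common probability $\rho_n$. The central limit theorem gives, in probability,
$$\rho_n=\Psi\Big(\sqrt{\tfrac p{1-p}}\cdot\frac{|X|-\theta n}{\sqrt{\theta(1-\theta)n}}\Big)+o(1),$$
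where $\Psi$ is the standard normal distribution function. So $\rho_n$ converges in distribution to a continuous random variable on $(0,1)$.

A $1$-definable set consists of the passing nodes with labels in some $C_1$ and the failing nodes with labels in some $C_0$. Its density is
$$\rho_n\mu(C_1)+(1-\rho_n)\mu(C_0)+o(1).$$
Given the labels, $N(v)$ is independent of which other nodes pass. By Hoeffding's inequality, a.a.s. the set has this same density, up to $o(1)$, in every neighbourhood.

The limiting density equals $0$ with positive probability only if $C_0=C_1=\varnothing$. It equals $\theta$ with positive probability only if $\mu(C_0)=\mu(C_1)=\theta$, that is, $C_0=C_1=C$. These two cases give the sets $\varnothing$ and $X$, which have already been tested. A.a.s. all nodes agree on all other tests, so the second round separates nothing. ∎
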